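# The Optimal Tradeoff Between Reliability and Kernel Evaluations in Outlier Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ sequences, of which $s<M/2$ are outliers drawn from one unknown distribution whose maximum mean discrepancy (MMD) from the unknown nominal distribution is at least $\varepsilon$. Tests see the data only through adaptively chosen evaluations of a bounded kernel, and the sequences are long enough that samples do not run out. We determine the least number of evaluations that guarantees error probability $e^{-t}$, in the worst case over kernels and distributions. Up to factors that are polylogarithmic in $M/\varepsilon$ and independent of $t$, it is
$$
\frac{Mt}{\varepsilon^2}+\Big(\frac{t}{\varepsilon^4}\Big)^{2/3}\Big(M^{2/3}+\frac Ms\min\{s,t\}^{1/3}\Big).
$$
When the number of outliers is unknown, the answer is the same expression at $s=1$. The penalty for not knowing this number can therefore be as large as $M^{1/3}$, although it is at most polylogarithmic in the error exponent regime. The test that attains the bound for every $t$ searches an exponentially long list. At the cost of a further factor of at most $t^{1/3}$, a second test meets the bound in total running time.

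## I. Introduction

In outlier hypothesis testing (OHT), most of $M$ observed sequences are i.i.d. from a nominal distribution, a minority are i.i.d. from an anomalous one, and the minority must be found without knowing either distribution. For finite alphabets, Li, Nitinawarat and Veeravalli [2] established the basic error exponents, and tests that avoid enumerating outlier sets were given in [3], [4]. For continuous observations, the tests in [5], [6] compare sequences through the MMD [7].

Zhu and Zhou [1] asked how much detection performance such tests can deliver at low computational cost, and what is lost when the number of outliers is unknown. Their tests compute polynomially many empirical MMDs and have misclassification exponent at least of order $\varepsilon^4$. However, each empirical MMD takes order $n^2$ kernel evaluations on sequences of length $n$. Their guarantee thus requires at least order $Mt^2/\varepsilon^8$ evaluations for error probability $e^{-t}$. Substituting the linear-time statistic of [7] gives about $Mt/\varepsilon^4$. Neither figure comes with a converse.

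Faster comparisons of two samples have been obtained by compression [8], Nyström approximation [9] and random features [10], under conditions on the kernel, the tails or the spectrum; see also [11]. Lower bounds on kernel evaluations are known for supervised learning, ridge regression and $k$-means [12], [13]. These works do not determine how much computation can be shared among many sequences, or how the cost depends on the number of outliers.

We settle both questions of [1], up to logarithmic factors, when cost is measured in kernel evaluations, the kernel is an arbitrary bounded one, and the sequence length is unrestricted. The characterization holds jointly in $M$, $s$, $\varepsilon$ and $t$. It separates three costs: finding some outliers, learning how they differ from the rest, and labeling every sequence. Each dominates in some range. The converse covers all adaptive tests. It rests on an inequality that limits the value of a kernel evaluation by how often the less used of its two samples is queried.

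## II. Basics

### Notation

Logarithms are natural and $[M]=\{1,\dots,M\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors of at most $C\log^C(M/\varepsilon)$, and never a dependence on the error probability. We write $\mathrm{clip}_h(x)$ for the point of $[-h,h]$ nearest to $x$.

### A. Problem Formulation

There are $M\ge3$ independent sequences $Y_i^n$, $i\in[M]$. Under hypothesis $\mathrm H_{\mathcal B}$, those indexed by $\mathcal B$ are i.i.d. from $f_{\rm A}$ and the others are i.i.d. from $f_{\rm N}$.

A *test with budget $L$* makes at most $L$ queries. A query names two samples and returns their exact kernel value $k(Y_{i,a},Y_{j,b})$. Queries may be randomized and may depend on earlier answers. The test has no other access to the data. The tests in [1], [5], [6] are of this form.

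A test touches at most $2L$ samples. We assume $n\ge2L$ for achievability, while the converses hold for every $n$. Throughout, $0<\varepsilon\le1/4$ is known, $0<\delta\le1/3$, and $t=\log(1/\delta)$.

*1) Case of Known Number of Outliers:* Fix $1\le s<M/2$. Let $L_s^*$ be the least budget of a test whose misclassification probability is at most $\delta$ for every $\mathcal B$ of size $s$, every kernel as in Section II-B, and every pair with $\mathrm{MMD}(f_{\rm N},f_{\rm A})\ge\varepsilon$.

*2) Case of Unknown Number of Outliers:* Fix $1\le T<M/2$. The hypotheses are $\mathrm H_{\mathcal B}$ with $1\le|\mathcal B|\le T$, and the null hypothesis $\mathrm H_{\rm r}$ of no outliers. Define $L^*_{\rm un}$ in the same way. Here the false alarm probability must be at most $\delta$, and so must the sum of the misclassification and false reject probabilities.

### B. MMD Metric

The kernel is $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space. A kernel bounded by $K_0$ reduces to this case on replacing $\varepsilon$ by $\varepsilon/\sqrt{K_0}$. We identify a vector $w$ with the function $w(z)=\langle w,\phi(z)\rangle$. The MMD is
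$$\mathrm{MMD}(P,Q)=\|\mathbb E_P\phi-\mathbb E_Q\phi\|.$$

## III. Main Results

### A. Main Results for the Known Number of Outliers

#### 1) Test Design and Intuition

The test is built from a *comparator*, which is trained once and then applied to many pairs of sequences.

**Lemma 1.** For every integer $R\ge1$ and every $\tau\ge1$, there is a procedure that is trained on samples from two distributions $P,Q'$ and then examines $R$ pairs of sequences, flagging some of them. It uses at most
$$
C\log^C(1/\varepsilon)\,\big(R\tau/\varepsilon^2+(R\tau/\varepsilon^4)^{2/3}\big)\tag{1}
$$
evaluations in total, and it has the following properties.

(a) Whatever $P$ and $Q'$ are, a pair with a common distribution is flagged with probability at most $e^{-\tau}$.

(b) Suppose $\mathrm{MMD}(P,Q)\ge\varepsilon$ and $Q'=(1-\alpha)P+\alpha Q$ with $1/2\le\alpha\le1$. Then a pair with distributions $(P,Q)$ is flagged with probability at least $1-e^{-\tau}$.

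A *fast version* satisfies (a) and (b) with at most $C\log^C(1/\varepsilon)\,\tau\big(R/\varepsilon^2+(R/\varepsilon^4)^{2/3}\big)$ evaluations and arithmetic operations.

The proof is in Appendix A, and the idea is as follows. From $m\le\varepsilon^{-2}$ training samples one learns a unit vector whose means under $P$ and $Q$ differ by about $\sqrt m\,\varepsilon^2$. With $m^2$ evaluations, this function is split into logarithmically many pieces. The piece indexed by $d$ costs about $d$ evaluations per sample and has variance about $1/d$. Some piece keeps a logarithmic share of the difference in means, so it yields about $m\varepsilon^4$ nats per evaluation. Minimizing $m^2+R\tau/(m\varepsilon^4)$ gives (1).

The main difficulty is to make the training itself exponentially reliable, since the signal may sit on a rare event that the training samples miss. The construction borrows learned witness functions [14], multilevel decompositions [15], the perceptron mistake bound [16] and testing by betting [17].

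Write $s_t=\min\{s,t\}$. Every training and every comparison below uses fresh samples.

> **Algorithm 1: Known number $s$ of outliers**
>
> 1. If $8t\ge s$, take $2,\dots,M$ as candidates. Otherwise draw $\lceil8Mt/s\rceil$ candidates from these indices, uniformly with replacement.
> 2. For each candidate $i$, train a comparator with $R=1$ and $\tau=2t/s_t+\log M$ on sequences $1$ and $i$, and apply it to that pair. If no candidate is flagged, stop with an arbitrary output.
> 3. Train one comparator with $R=M$ and $\tau=t+\log M$ on sequence $1$ and the uniform mixture of the flagged candidates.
> 4. Apply it to each pair $(1,i)$, $i\ge2$. Return the smaller of the flagged set and its complement in $[M]$.

#### 2) Theoretical Results and Discussions

**Theorem 1.** In the model of Section II, let $1\le s<M/2$ and
$$
\Psi_s=\frac{Mt}{\varepsilon^2}+\Big(\frac{Mt}{\varepsilon^4}\Big)^{2/3}+\frac Ms\,s_t^{1/3}\Big(\frac t{\varepsilon^4}\Big)^{2/3}.\tag{2}
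$$

(i) $L_s^*=\tilde\Theta(\Psi_s)$.

(ii) Error probability $\delta$ is also achieved by a test that uses $\tilde O(t^{1/3}\Psi_s)$ kernel evaluations and arithmetic operations.

Achievability is proved in Appendix B, and the converse in Appendices C and D.

The three terms of (2) pay for labeling, learning and finding, respectively. With one outlier, the cost is that of $M$ separate comparisons, even if the nominal distribution is known. Once $s\ge\min\{(Mt)^{1/3},M^{1/2}\}$, finding is no more expensive than learning. The cost then grows only as $M^{2/3}$, until $Mt$ reaches $\varepsilon^{-2}$.

For $t\ge\varepsilon^{-2}$ the first term dominates. Hence, as $L\to\infty$, the optimal worst-case error probability is $\exp\{-\tilde\Theta(\varepsilon^2L/M)\}$. In the same units, the bound of [1] has an exponent of order at most $\varepsilon^4\sqrt{L/M}$.

Two limits of the theorem deserve mention. First, the test in (i) searches lists of size $\exp\{\tilde O(\min\{t,\varepsilon^{-2}\})\}$. The test in (ii) has no such search, and it is optimal up to logarithms whenever $1/\delta$ is polynomial in $M/\varepsilon$. Second, the converse is a worst-case statement about kernel evaluations. It does not exclude cheaper tests for a particular kernel, or tests that inspect the raw samples.

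### B. Main Results for the Unknown Number of Outliers

#### 1) Test Design and Intuition

Algorithm 1 uses $s$ only as a lower bound on the number of outliers, so one change suffices.

> **Algorithm 2: Unknown number of outliers**
>
> Run Algorithm 1 with $s=1$, and return $\mathrm H_{\rm r}$ if Step 2 flags no candidate.

#### 2) Theoretical Results and Discussions

**Theorem 2.** In the model of Section II, for every $1\le T<M/2$,
$$
L^*_{\rm un}=\tilde\Theta\big(Mt/\varepsilon^2+M(t/\varepsilon^4)^{2/3}\big).
$$
Consequently, for $1\le s\le T$,
$$
\frac{L^*_{\rm un}}{L^*_s}=\tilde\Theta\Big(\min\Big\{M^{1/3},\ \frac{s}{s_t^{1/3}},\ 1+(t\varepsilon^2)^{-1/3}\Big\}\Big).\tag{3}
$$

The proof is in Appendix E. The penalty discussed in [1] compares achievability bounds for two particular tests, whereas (3) compares the optimal tests. It is at most polylogarithmic for $t\ge\varepsilon^{-2}$. At a fixed error probability, it reaches $M^{1/3}$ when $s\ge M^{1/3}$ and $M\le\varepsilon^{-2}$. An analysis of error exponents alone therefore misses a polynomial penalty.

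## IV. Numerical Illustration

The table evaluates the formulas at $M=1/\varepsilon$; it is not a simulation. An entry $x$ stands for $\varepsilon^{-x}$ evaluations, up to logarithms.

| $t$ | $s$ | Guarantee of [1], known $s$ | Linear-time MMD | $L^*_{\rm un}$ | $L^*_s$ |
|---|---|---|---|---|---|
| constant | $1$ | 9 | 5 | 11/3 | 11/3 |
| constant | $M^{1/6}$ | 9 | 5 | 11/3 | 7/2 |
| constant | $M^{1/2}$ | 9 | 5 | 11/3 | 10/3 |
| $\varepsilon^{-1}$ | $M^{1/2}$ | 11 | 6 | 13/3 | 4 |
| $\varepsilon^{-2}$ | any | 13 | 7 | 5 | 5 |

## V. Conclusion

We have characterized, up to logarithms, the worst-case number of kernel evaluations needed for OHT at every level of reliability, with a known or unknown number of outliers. Three questions remain open here. Can the factor $t^{1/3}$ be removed from the running time? Can the optimal budget be attained with sequences of the least possible length? How does the learning term change when the outliers have different distributions?

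## Appendix

### A. Proof of Lemma 1

Put $\rho=c_*\varepsilon$ for a sufficiently small universal $c_*\le1/4$, and let $\ell=\log(1/\rho)$. A *labeled sample* $(\sigma,Z)$ consists of a uniform sign $\sigma$ and a point $Z$, drawn from $P$ if $\sigma=1$ and from $Q'$ otherwise. Let $\mu=\mathbb E\,\sigma\phi(Z)$ and $\nu=\|\mu\|$. Under the assumptions of (b), $\nu\ge\rho$.

Our statistics use an independent seed $U=(U_1,U_2)$, uniform on $(0,1)^2$. Define $\mathrm{gap}(\psi)=\mathbb E\,\sigma\psi(Z,U)$.

**Lemma 2.** Let $m,r$ be powers of $4$ with $m\le\rho^{-2}$ and $\ell\le r\le c_1m^2\rho^2$, where $c_1$ is a small universal constant. With $O(m^2)$ evaluations one can construct lists $\mathcal F_d$, $d\in\{1,2,4,\dots,2m\}$, of total size at most $\exp(Cr\ell^2)$. At a given $(z,U)$, all functions in $\mathcal F_d$ can be computed from $O(d\ell)$ evaluations in total. If $\nu\ge\rho$, then with probability at least $1-e^{-cr}$ there are $d$ and $\psi\in\mathcal F_d$ with
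$$
\mathrm{gap}(\psi)\ge c\sqrt m\,\rho^2/\ell,\qquad \mathbb E\,\psi(Z,U)^2\le C\ell/d.\tag{4}
$$

*Proof.* Put $B=m/r$, $J_1=\log_4r$ and $J_2=\log_4m$. For $1\le j\le J_2$, put $\eta_j=2^{-j}$ and $r_j=\max\{1,r4^{-j}\}$, and let $\eta_0=1$. Reserve $r$ rows, each of $m$ independent copies of $Z$. These *landmarks* are drawn only when first queried.

*Step 1: approximating a fixed unit vector $w$.* At level $j$, scan each of the first $r_j$ rows, starting from $v=0$. At a landmark $z$ with $|w(z)-v(z)|>\eta_j$, add $\eta_j\,\mathrm{sign}(w(z)-v(z))\,\phi(z)$ to $v$. Each update lowers $\|w-v\|^2$ by at least $\eta_j^2$, so a row has at most $4^j$ updates.

Let $v_{j,i,p}$ be the vector after $p$ landmarks of row $i$, and let
$$q_{j,i,p}=\mathbb P_Z\{|w(Z)-v_{j,i,p}(Z)|>\eta_j\}.$$
This is the conditional probability of an update at the next landmark. A Bernoulli($q$) variable $I$ satisfies $\mathbb Ee^{q/2-I}\le1$. Iterating gives $\mathbb E\exp(\frac12\sum_{i,p}q_{j,i,p})\le\exp(r_j4^j)$. Since $r_j4^j\ge r$, with probability at least $1-J_2e^{-r}$ we have
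$$
\sum_{i\le r_j}\sum_{p<m}q_{j,i,p}\le4r_j4^j\quad\text{for all }j.\tag{5}
$$

For $d\le m$, let $v_{d,j}(z,U)=v_{j,\lceil U_1r_j\rceil,\lfloor U_2d\rfloor}(z)$. Say that level $j$ *fails* at $(z,U)$ if $|w-v_{d,j}|>\eta_j$ there. Under (5), this has probability at most $4\cdot4^j/d$. Define
$$
F_{d,0}=0,\qquad F_{d,j}=F_{d,j-1}+\mathrm{clip}_{\eta_{j-1}}(v_{d,j}-F_{d,j-1}).
$$
If no level up to $J$ fails, induction gives $|w-F_{d,J}|\le\eta_J$. If $j$ is the first to fail, then
$$|w-F_{d,J}|\le\eta_{j-1}+\sum_{i\ge j}\eta_{i-1}\le6\eta_j.$$
Let $e_{d,J}$ equal $0$ in the first case and $6\eta_j$ in the second. Under (5),
$$
\mathbb E\,e_{d,J}^2\le144J/d,\qquad\mathbb E\,e_{d,J}\le48\cdot2^J/d.\tag{6}
$$

*Step 2: the lists.* Draw $m$ further labeled samples and divide them into $r$ blocks of length $B$. Let $u_1,\dots,u_r$ be the block sums of $\sigma\phi(Z)$, and let $V$ be their span. Query the Gram matrix of these samples together with the first row of landmarks. Use it to choose a $\frac12$-net of the unit sphere of $V$, of size at most $5^r$ and depending only on the labeled samples.

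A *guess* specifies at most $4^j$ signed update positions for each level $j\le J_1$ and each row $i\le r_j$. There are at most $(2m+1)^{rJ_1}$ guesses. Any guess defines vectors $v_{j,i,p}$ for $j\le J_1$, and for every $w$ some guess reproduces the true scans. The levels $j>J_1$ use only the first row. For $w$ in the net, their scans can therefore be computed from the queried Gram matrix.

We form two types of chains $(G_d)$, both with $G_{1/2}=0$.

* **Type I.** For a net point $w$ and a guess, let $G_d=F_{d,J_2}$ for $1\le d\le m$, and $G_{2m}=w$.
* **Type II.** For $h\in\{2^{-1},\dots,2^{-J_1}\}$ and a guess, let $G_d=\Gamma_h(F_{d,J_1})$ for $1\le d\le m$, and $G_{2m}=G_m$. Here $\Gamma_h(x)=x-\mathrm{clip}_h(x)$.

The list $\mathcal F_d$ consists of all increments $G_d-G_{d/2}$. The size bound follows. To evaluate the list, it suffices to query $z$ against the first $d$ landmarks of the row that $U$ selects at each level. For $d=2m$, we use those entire rows and the labeled samples.

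There are $O(\ell)$ increments in a chain. So (4) follows once some chain satisfies, for some function $f$,
$$
\mathrm{gap}(G_{2m})\ge c\sqrt m\rho^2,\qquad\mathbb E(G_d-f)^2\le C\ell/d\quad(\tfrac12\le d\le2m).\tag{7}
$$
Fix a small universal $c_0$. We distinguish two cases, according to whether
$$
\mathbb P\{|\langle w,u_1\rangle|\ge c_0B\nu\}\ge c_0\quad\text{for every unit }w\text{ with }\langle w,\mu\rangle\ge\nu/2.\tag{8}
$$

*Step 3: (8) holds.* Let $\mu_i$ be the component of $\mu$ orthogonal to $u_1,\dots,u_i$. Suppose $\|\mu_{i-1}\|\ge\nu/2$. Apply (8) to $\mu_{i-1}/\|\mu_{i-1}\|$, and Markov's inequality to $\mathbb E\|u_i\|^2\le B+B^2\nu^2$. With conditional probability at least $c_0/2$,
$$
\|\mu_{i-1}\|^2-\|\mu_i\|^2\ge\frac{\langle\mu_{i-1},u_i\rangle^2}{\|u_i\|^2}\ge\frac{cB\nu^4}{1+B\nu^2}\ge cB\rho^4,\tag{9}
$$
where the last step uses $\nu\ge\rho$ and $B\rho^2\le1$.

By the Chernoff bound, with probability at least $1-e^{-cr}$, either (9) occurs at least $cr$ times or some $\|\mu_i\|<\nu/2$. In both events the projection of $\mu$ onto $V$ has squared norm at least $cm\rho^4$. Some net point $w$ then has $\mathrm{gap}(w)\ge c\sqrt m\rho^2$. It is independent of the landmarks, so Step 1 applies to it. By (6), its Type I chain with the correct guess satisfies (7) with $f=w$.

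*Step 4: (8) fails.* Fix a violating $w$ and put $\xi=\sigma w(Z)$. Let $h$ be the power of two in $(B\nu/2,B\nu]$, and let $\chi$ be the characteristic function of $\xi/h$. The failure of (8) gives $|\chi(\lambda)^B-1|\le4c_0$ on $[0,1]$. Since $\chi$ is continuous and $\chi(0)=1$, it is the principal $B$th root of $\chi^B$ there. Hence $|\chi(\lambda)-1|\le Cc_0/B$.

We have $\int_0^1(1-\cos\lambda x)\,d\lambda\ge\frac17\min\{x^2,1\}$, so $\mathbb E\min\{\xi^2/h^2,1\}\le Cc_0/B$. Also $|\mathbb E\sin(\xi/h)|\le Cc_0/B$ and $|\mathrm{clip}_1(x)-\sin x|\le2\min\{x^2,1\}$. For small $c_0$ these facts give
$$
\mathbb P\{|w(Z)|>h/2\}\le1/B,\qquad|\mathbb E\,\mathrm{clip}_h(\xi)|\le\nu/4.
$$
Since $\Gamma_h$ is odd, $f=\Gamma_h(w)$ has gap at least $\nu/4$. In particular $h<1$, because $|w|\le1$. The condition $r\le c_1m^2\rho^2$ gives $h\ge2/\sqrt r=2\eta_{J_1}$.

Take the Type II chain with this $h$ and the correct guess for $w$. The function $\Gamma_h$ is 1-Lipschitz and vanishes on $[-h,h]$. Therefore
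$$
|G_d-f|\le r^{-1/2}\,\mathbf 1\{|w|>h/2\}+e_{d,J_1}\qquad(1\le d\le m).
$$
By (6), $\mathbb E(G_d-f)^2\le C\ell/d$ and $\mathbb E|G_m-f|\le49\sqrt r/m\le\rho/8$. Thus $\mathrm{gap}(G_{2m})\ge\rho/8\ge\sqrt m\rho^2/8$, which proves (7). $\square$

*One round of comparison.* Let $\beta=c\sqrt m\rho^2/\ell$ be the gap in (4), and let $\Lambda$ be the bound on the total list size. For a pair of samples $(X,Y)$ from the two sequences, put $\zeta=\psi(X,U)-\psi(Y,U)$. In case (b), both $P$ and $Q$ are dominated by four times the law of $Z$. A function satisfying (4) therefore has $\mathbb E\zeta\ge\beta$ and $\mathbb E\zeta^2\le b_d:=C\ell/d$.

Put $\lambda=\beta/(8b_d)$ and $x=\mathrm{clip}_{1/2}(\lambda\zeta)$. For each $d$, draw
$$n_d=\lceil16b_d(2r+\log\Lambda)/\beta^2\rceil$$
independent triples $(X,Y,U)$. For each $\psi\in\mathcal F_d$, multiply the $n_d$ resulting values of $1+x$. Flag the pair if some product is at least $\Lambda e^r$.

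If the two distributions agree, $\zeta$ is symmetric and every product has mean one. A flag then has probability at most $e^{-r}$. In case (b), we use $(1+x)^{-1}\le1-x+2x^2$ and $x\ge\lambda\zeta-\lambda^2\zeta^2$. For a function satisfying (4), they give
$$
\mathbb E(1+x)^{-1}\le1-\lambda\beta+3\lambda^2b_d\le1-\beta^2/(16b_d).
$$
By Markov's inequality, its product misses the threshold with probability at most $e^{-r}$. So a round, including its training, errs on a given pair with probability at most $e^{-cr}$. Since $m\le1/(m\rho^4)$, each pair costs $\sum_dO(n_dd\ell)=O(r\ell^7/(m\rho^4))$ evaluations.

*Choice of parameters.* Let $m$, and then $r$, be the largest powers of $4$ with
$$
m\le\min\{\rho^{-2},(R\tau/\rho^4)^{1/3}\},\qquad r\le\min\{4(\tau+\ell),c_1m^2\rho^2\}.
$$
Since $m\ge\rho^{-4/3}/4$ and $\rho$ is small, $r\ge\ell$. Take the majority of $2\lceil C\tau/r\rceil+1$ independently trained rounds. This proves (a) and (b). Training costs $O(m^2+\tau/\rho^2)$ in total, and the comparisons cost $O(R(\tau+\ell)\ell^7/(m\rho^4))$. This proves (1).

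*The fast version.* Choose $m$ as for $\tau=1$, and use the construction with $r=1$ and $B=m$. Now $B\nu\ge2$, so (8) holds: otherwise Step 4 would give $B\nu/2<h<1$. There are no guesses, and the only chains are the two for $w=\pm u_1/\|u_1\|$. By (9), one of these vectors has gap at least $c\sqrt m\rho^2$ with probability at least $c_0/2$.

In place of (5), note that $\sum_j4^{-j}\sum_pq_{j,1,p}$ has mean at most $J_2$. With probability at least $1/2$ it is at most $2J_2$, and then $\mathbb Ee_{d,J_2}^2\le72J_2/d$ for all $d$. So (4) holds with probability at least $c_0/4$.

Run the comparison with $\Lambda=O(\ell)$ and a large constant in place of $r$. A round then flags with probability at least $c_0/8$ in case (b), and at most $c_0/16$ in case (a). Thresholding the number of flags in $O(\tau)$ independent rounds gives error at most $e^{-\tau}$. Every step takes $O(\ell)$ arithmetic operations per evaluation, which gives the stated cost. $\blacksquare$

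### B. Proof of Theorem 1: Achievability

Call $i$ *discordant* if sequences $1$ and $i$ have different distributions. At least $s$ indices are discordant, whether or not sequence $1$ is an outlier. Step 1 therefore produces at least $s_t$ discordant candidates, counted with multiplicity. When the candidates are random, the Chernoff bound shows that this fails with probability at most $e^{-t}$.

Step 2 makes at most $M$ conditionally independent decisions. The probability that at least $s_t/2$ are wrong is at most $(Me^{-\tau})^{\lceil s_t/2\rceil}\le e^{-t}$. Otherwise, a strict majority of the flagged candidates are discordant, and Lemma 1(b) applies to their mixture. Step 4 then flags exactly the discordant indices, except with probability $e^{-t}$. The outliers form the smaller class. The total error is at most $3e^{-t}$, so we run the algorithm with $t+2$ in place of $t$.

There are $O(Ms_t/s)$ candidates. By (1), Step 2 costs
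$$
\tilde O\Big(\frac{Ms_t}{s}\Big[\frac{t}{s_t\varepsilon^2}+\Big(\frac{t}{s_t\varepsilon^4}\Big)^{2/3}\Big]\Big),
$$
and Steps 3 and 4 cost $\tilde O(Mt/\varepsilon^2+(Mt/\varepsilon^4)^{2/3})$. The sum is $\tilde O(\Psi_s)$. With the fast comparator, the total is
$$\tilde O\big(t\,[M\varepsilon^{-2}+(M^{2/3}+M/s)\varepsilon^{-8/3}]\big)=\tilde O(t^{1/3}\Psi_s).\qquad\blacksquare$$

### C. A Change of Measure for Adaptive Kernel Evaluations

In this appendix and the next, $N$ is a sufficiently large integer and
$$\ell=\log N,\qquad J=\lceil\log_2N\rceil,\qquad\kappa=\lceil C_2\ell^6\rceil,\qquad m_j=\kappa2^j,$$
where $C_2$ is a large universal constant. For $0\le j\le J$, let $G_j$ be independent $N\times m_j$ matrices with i.i.d. $\mathcal N(0,1/m_j)$ entries. Put $K_j=G_jG_j^\top$ and $W=\sum_jK_j$.

An algorithm $\mathcal A$ adaptively reads off-diagonal entries of a symmetric matrix. Its transcript includes its random seed. The queried pairs form a graph $S$ on $[N]$. The *weight* of an edge $ab$ is $\min\{\deg a,\deg b\}$, with degrees taken in $S$.

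Suppose $L_{\mathcal V}$ edges touch a vertex set $\mathcal V$. Assign each edge inside $\mathcal V$ to an endpoint of smaller degree. The degrees in $\mathcal V$ sum to at most $2L_{\mathcal V}$, so a vertex $a$ receives at most $\min\{\deg a,2L_{\mathcal V}/\deg a\}$ edges. As in [19], it follows that
$$
\text{the edges inside }\mathcal V\text{ have total weight at most }(2L_{\mathcal V})^{3/2}.\tag{10}
$$

**Lemma 3.** For every $\mathcal A$ there is an event $\mathcal G$ of probability at least $0.99$ with the following property. Let $\Delta$ be a fixed symmetric matrix supported on $\mathcal V\times\mathcal V$, with $|\Delta_{ab}|\le\gamma$. Let $\mathcal E$ be a set of transcripts, in each of which $L_{\mathcal V}\le1/(256\gamma^2)$ and the edges with $\Delta_{ab}\ne0$ have total weight at most $q$. Then
$$
\mathbb P\{\mathcal A(W+\Delta)\in\mathcal E,\ \max_aW_{aa}\le2(J+1)\}\ \ge\ \mathbb P\{\mathcal A(W)\in\mathcal E,\ \mathcal G\}^2\,e^{-16\kappa\gamma^2q}.
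$$

*Proof.* We deform the Gaussian matrices so as to shift the queried entries exactly, passing the error made at each scale to the next. The first-order cost is cancelled by using both signs of the shift, as in Pfister's argument [18]. The seed is left fixed by all maps below.

We work with $\omega=(G_0,\dots,G_{J-1},K_J)$, whose density is denoted by $\pi$. The Wishart matrix $K_J$ has density proportional to $(\det K)^{(m_J-N-1)/2}e^{-m_J\operatorname{tr}K/2}$.

By [20], the singular values of a $p\times m$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries, $p\le m$, lie within $\sqrt{p/m}+x$ of $1$ with probability at least $1-2e^{-mx^2/2}$. Let $\mathcal R$ be the event that, for every $j$, every principal submatrix of $K_j-I$ of order at most $2^j$ has operator norm at most $1/8$. A union bound gives $\mathbb P(\mathcal R)\ge0.995$.

*Step 1: an exact shift for a fixed graph $S$.* Let $D_a$ be the least power of two that is at least $\max\{1,\deg a\}$. Put $V_j=\{a:D_a\le2^j\}$. For a matrix $A$, write $A_a$ for its $a$th row and $A_S$ for $A$ with the entries outside $S$ set to zero. A matrix $A=A_S$, not necessarily symmetric, is *$j$-admissible* if $\max\{2^j,D_a\}\|A_a\|^2\le1/64$ for all $a$. Define
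$$
Q_j(A)=\kappa\sum_a\max\{2^j,D_a\}\|A_a\|^2.
$$

For such $A$, we define a map $T_{j,A}$ on $\mathcal R$. If $j=J$, it replaces $K_J$ by $K_J+A+A^\top$. If $j<J$, let $A^\circ$ retain only the rows of $A$ in $V_j$, and set
$$
H=A^\circ G_j,\qquad A'=A-A^\circ-\big(A^\circ(K_j-I)\big)_S-\tfrac12(HH^\top)_S.
$$
The map replaces $G_j$ by $(I+A^\circ)G_j$ and applies $T_{j+1,A'}$ to the later coordinates.

The rows of $A'$ outside $V_j$ equal those of $A$. For $a\in V_j$, apply $\mathcal R$ to the neighborhood of $a$. This gives $\|H_a\|^2\le\frac98\|A_a\|^2$ and
$$
\|A'_a\|\le\tfrac18\|A_a\|+\tfrac12\|H_a\|\,2^{j/2}\max_b\|H_b\|\le\tfrac14\|A_a\|.\tag{11}
$$
So $A'$ is $(j+1)$-admissible, and the recursion is well defined.

Expanding $(I+A^\circ)K_j(I+A^\circ)^\top$ shows by induction that $T_{j,A}$ adds exactly $A+A^\top$ to $W$ on $S$. Each row of $A^\circ$ has $\ell_1$ norm at most $1/8$, so its spectral radius is at most $1/8$. The map is thus triangular with invertible diagonal blocks, and it is injective. On its image every $K_i$ has diagonal at most $(9/8)^3<2$.

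*Step 2: the cost of the shift.* Define
$$\mathrm{cost}_j(A)=-\log\frac{\pi(T_{j,A}\omega)\,|\det \nabla T_{j,A}(\omega)|}{\pi(\omega)}.$$
We construct matrices $Z_j$, supported on $S$ and depending on $(S,\omega)$ but not on $A$, with the following property. Suppose $\omega\in\mathcal R$ and
$$
\|Z_{i+1}|_{V_i\times V_i}\|_{\rm op}\le m_i\quad\text{for }j\le i<J.\tag{12}
$$
Then every $j$-admissible $A$ satisfies
$$
\mathrm{cost}_j(A)\le\langle Z_j,A\rangle+4Q_j(A).\tag{13}
$$

For $j=J$ we have $\|A\|_F\le1/8$, so the segment from $K_J$ to $K_J+A+A^\top$ stays above $\frac58I$. Taylor's formula for the negative log Wishart density has remainder at most $\frac{m_J}4(\frac85)^2\|A+A^\top\|_F^2\le3Q_J(A)$. Its linear term defines $Z_J$.

For $j<J$, the eigenvalues of $A^\circ$ sum to zero, have modulus at most $1/8$, and have squared moduli summing to at most $\|A^\circ\|_F^2$. Hence $\log\det(I+A^\circ)\ge-\|A^\circ\|_F^2$. The cost of moving $G_j$ is therefore
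$$
m_j\big(\langle A^\circ,K_j\rangle+\tfrac12\|H\|_F^2-\log\det(I+A^\circ)\big)\le m_j\langle A^\circ,K_j\rangle+2m_j\|A^\circ\|_F^2.
$$
Define $Z_j$ through the linear functional
$$
\langle Z_j,A\rangle=m_j\langle A^\circ,K_j\rangle+\big\langle Z_{j+1},\,A-A^\circ-A^\circ(K_j-I)\big\rangle.
$$
By (12), $\frac12|\langle Z_{j+1},HH^\top\rangle|\le m_j\|A^\circ\|_F^2$. By (11), $Q_{j+1}(A')\le Q_j(A)-\frac78m_j\|A^\circ\|_F^2$. Applying (13) at level $j+1$ to $A'$ now proves it at level $j$, because $2+1\le4\cdot\frac78$.

*Step 3: adaptivity.* From now on, $S=S(\omega)$ is the graph queried by $\mathcal A(W)$. Let $\mathcal G_j$ be the event that $\mathcal R$ and (12) hold, so that $\mathcal G_J=\mathcal R$.

Fix a symmetric matrix $\Theta$ and an event $F\subseteq\mathcal G_j$. Suppose that, for each $S$ occurring in $F$, we have a $j$-admissible $A(S)$ with $A(S)+A(S)^\top=\Theta_S$. Map $\omega\in F$ to $\omega'=T_{j,A(S)}\omega$. Then $\mathcal A(W(\omega')-\Theta)$ has the same transcript as $\mathcal A(W(\omega))$. So $\omega'$ determines $S$, and the images for different graphs are disjoint. Changing variables on each piece gives
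$$
1\ge\mathbb P(\text{image of }F)\ge\mathbb E\big[\mathbf 1_F\exp\{-\langle Z_j,A(S)\rangle-4Q_j(A(S))\}\big].\tag{14}
$$
The same holds with $-A(S)$ and $-\Theta$.

*Step 4: (12) is likely.* Fix $j<J$ and put $d=2^j$. Write $Z(X,Y)$ for the sum of $Z_{j+1}$ over $X\times Y$. Fix nonempty $X,Y\subseteq[N]$ and $p\in[N]$. Let $F$ be the event that $\mathcal G_{j+1}$ holds, $X,Y\subseteq V_j$, and each vertex of $X$ has at most $p$ neighbors in $Y$.

On $F$, the matrix $A(S)=(\kappa dp)^{-1/2}(\mathbf 1_X\mathbf 1_Y^\top)_S$ is $(j+1)$-admissible and has $Q_{j+1}\le2|X|$. By (14) with both signs and Markov's inequality, the probability that $F$ holds and
$$
|Z(X,Y)|\le C\ell\,(|X|+|Y|)\sqrt{\kappa dp}\tag{15}
$$
fails is at most $2N^{-10(|X|+|Y|)}$. There are at most $N(2N)^u$ triples $(X,Y,p)$ with $|X|+|Y|=u$. So, outside a subset of $\mathcal G_{j+1}$ of probability at most $N^{-2}$, (15) holds for all applicable triples.

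We claim that then, for all $X,Y\subseteq V_j$,
$$
|Z(X,Y)|\le C\ell^2\sqrt\kappa\,d\sqrt{|X||Y|}.\tag{16}
$$
Delete from $Y$ all vertices without a neighbor in $X$, so that $|Y|\le d|X|$. There are two cases.

* Suppose $|Y|\le|X|$. For dyadic $p\le d$, let $X_p$ consist of the vertices of $X$ whose number of neighbors in $Y$ lies in $(p/2,p]$. Then $|X_p|\le\min\{|X|,2d|Y|/p\}$, so $(|X_p|+|Y|)\sqrt p\le3\sqrt{d|X||Y|}$. Summing (15) over $p$ gives (16).
* Suppose $|Y|>|X|$. Split $Y$ at random into $u=\lceil|Y|/|X|\rceil\le d$ parts. By the Chernoff bound, some split gives every vertex of $X$ at most $7\ell d/u$ neighbors in each part. Summing (15) over the parts gives $C\ell|Y|d\sqrt{\kappa\ell/u}$, which implies (16).

We pass from sets to vectors as in [21]. Decomposing a nonnegative unit vector into its level sets writes it as $\sum_ia_i\mathbf 1_{X_i}$ with $a_i\ge0$ and $\sum_ia_i\sqrt{|X_i|}\le\sqrt{1+\ell}$. The last bound follows from Cauchy–Schwarz and $(\sqrt i-\sqrt{i-1})^2\le1/i$. Splitting general vectors by sign, (16) gives
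$$\|Z_{j+1}|_{V_j\times V_j}\|_{\rm op}\le C\ell^3\sqrt\kappa\,d\le m_j$$
when $C_2$ is large. Hence $\mathbb P(\mathcal G_{j+1}\setminus\mathcal G_j)\le N^{-2}$, and $\mathcal G:=\mathcal G_0$ has probability at least $0.99$.

*Step 5: conclusion.* Let $F=\{\mathcal A(W)\in\mathcal E\}\cap\mathcal G$. Define $A(S)$ by placing $\Delta_{ab}$ in the row of the endpoint to which $ab$ was assigned before (10). Then $D_a\|A_a\|^2\le4\gamma^2L_{\mathcal V}\le1/64$ and $Q_0(A(S))\le2\kappa\gamma^2q$.

Apply (14) with $j=0$ and $\Theta=\pm\Delta$. By Cauchy–Schwarz, the product of the two image probabilities is at least $\mathbb P(F)^2e^{-16\kappa\gamma^2q}$. Each factor is at most one, so each is at least this large. The image for $\Theta=-\Delta$ lies in the event on the left side of the lemma. $\square$

### D. Proof of Theorem 1: Converse

Consider a test with budget $L$ and error at most $\delta$. Repeating it a constant number of times and taking a majority, we may assume that $t$ exceeds a large universal constant. Samples within a sequence are i.i.d., so we may rename them in order of first use. Only the first $2L$ samples of each sequence are then queried.

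Denote the three terms of (2) by $\Psi^{(1)},\Psi^{(2)},\Psi^{(3)}$. It suffices to bound $L$ from below by the largest one. Fix a set $\mathcal B_0$ of size $s-1$. At least $\max\{3,M/2\}$ indices lie outside it.

*1) The labeling term.* Let $k(x,y)=\mathbf 1\{\lfloor x\rfloor=\lfloor y\rfloor\}$. Let $f_{\rm N}$ be uniform on $[0,2)$, and let $f_{\rm A}$ have density $\frac12+\varepsilon$ on $[0,1)$ and $\frac12-\varepsilon$ on $[1,2)$. Their MMD is $\sqrt2\varepsilon$, and $\chi^2(f_{\rm N}\|f_{\rm A})\le6\varepsilon^2$.

Run the test with outlier set $\mathcal B_0$, and choose $i\notin\mathcal B_0$ uniformly. The output is $\mathcal B_0\cup\{i\}$ with probability at most $1/3$. More than $12L/M$ samples of sequence $i$ are used with probability at most $1/3$. So for some $i$, neither happens with probability at least $1/3$. This event depends on sequence $i$ only through its first $\lfloor12L/M\rfloor$ samples, and it is an error under $\mathrm H_{\mathcal B_0\cup\{i\}}$. Cauchy–Schwarz gives $1/9\le\delta(1+6\varepsilon^2)^{12L/M}$. Hence $L\ge c\Psi^{(1)}$.

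*2) The instance for the other terms.* We may now assume $t\le\varepsilon^{-2}$, since otherwise $\Psi^{(1)}$ is largest. We may also assume $L\le\Psi_s$. Index the first $\max\{2L,C\}$ samples of all the sequences by $[N]$. Then $\log N=O(\log(M/\varepsilon))$.

Let $g$ be distributed as a row of $(G_0,\dots,G_J)$, replaced by $0$ if its squared norm exceeds $2(J+1)$. Let $\iota$ be independent and uniform on $[N^2]$. Put $o=0$ for a nominal sample and $o=1$ for an anomalous one. Define
$$
y=\Big(\frac{g}{2\sqrt{J+1}},\ \sqrt2\,\varepsilon o,\ \theta e_\iota\Big),\qquad k=\frac{1+\langle y,y'\rangle}2,
$$
where $e_\iota$ is a standard basis vector and $\theta\ge0$ makes $\|y\|=1$. Then $0\le k\le1$, and the MMD is at least $\varepsilon$. To obtain real observations with densities, take $f_{\rm N}$ and $f_{\rm A}$ uniform on $[0,1)$ and $[1,2)$, and generate $y$ as a measurable function of the observation.

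Diagonal queries always return $1$. With probability at least $1/2$, independently of $W$, the $N$ indices $\iota$ are distinct. If also $\max_aW_{aa}\le2(J+1)$, every off-diagonal answer is a fixed affine function of
$$
W_{ab}+\gamma\,o_ao_b,\qquad\gamma=8(J+1)\varepsilon^2.
$$

A *reference run* feeds the test these idealized answers for some reference outlier set. We regard it as the algorithm $\mathcal A(W)$ of Lemma 3. Enlarging the reference set to $\mathcal B$ adds a matrix $\Delta$ with entries in $\{0,\gamma\}$. If $\mathcal E$ satisfies the conditions of the lemma and its outputs all differ from $\mathcal B$, then
$$
\delta\ge\tfrac12\,\mathbb P_{\rm ref}(\mathcal E\cap\mathcal G)^2\,e^{-16\kappa\gamma^2q}.\tag{17}
$$

*3) The learning term.* Suppose $\Psi^{(2)}$ is largest. Then $Mt\le\varepsilon^{-2}$, so $\Psi^{(2)}\le\varepsilon^{-4}$. We are done if $L>1/(256\gamma^2)$, so assume otherwise.

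Take $\mathcal B_0$ as the reference set, and choose $i\notin\mathcal B_0$ uniformly. By (10), the edges touching sequence $i$ have expected total weight at most $4(2L)^{3/2}/M$. Let $\mathcal E_i$ require that this weight be at most $q=12(2L)^{3/2}/M$ and that the output differ from $\mathcal B_0\cup\{i\}$. For some $i$,
$$\mathbb P_{\rm ref}(\mathcal E_i\cap\mathcal G)\ge1-\tfrac13-\tfrac13-0.01>0.3.$$
Adding $i$ to $\mathcal B_0$ shifts only entries that touch sequence $i$. So (17) gives $\kappa\gamma^2L^{3/2}/M\ge ct$, that is, $L=\tilde\Omega(\Psi^{(2)})$.

*4) The finding term.* Suppose $\Psi^{(3)}$ is largest. Comparing it with the other two terms gives $M\ge s^3/s_t$ and $\varepsilon^{-2}\ge s^3t/s_t$. Since $s_t\le s$, these imply
$$
s/M\le1/s_t,\qquad s_t^{1/3}(t/\varepsilon^4)^{2/3}\le\varepsilon^{-4}.\tag{18}
$$
Take the empty reference set and put $L'=Ls/M$. Let $L_i$ be the number of edges touching sequence $i$, so that $\sum_iL_i\le2L$. Call $i$ *heavy* if $L_i>80L'/s_t$. Fewer than $Ms_t/(40s)$ sequences are heavy.

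Condition on the reference run, and draw $\mathcal B$ uniformly among the sets of size $s$. It avoids all heavy sequences with probability at least $(1-s_t/(20s))^s\ge e^{-t/10}$. Conditionally on avoiding them, it contains a given sequence with probability at most $2s/M$, and a given pair with probability at most $4s^2/M^2$. Under this conditional law, the following hold.

* The output equals $\mathcal B$ with probability at most $1/3$.
* The expected number of edges touching $\mathcal B$ is at most $4L'$.
* By (10), the edges within single sequences of $\mathcal B$ have total weight at most $\sum_{i\in\mathcal B}(2L_i)^{3/2}$. Its expectation is at most $CL'^{3/2}s_t^{-1/2}$.
* By (10) and (18), the edges between different sequences of $\mathcal B$ have expected total weight at most $4(s/M)^2(2L)^{3/2}\le CL'^{3/2}s_t^{-1/2}$.

Let $\mathcal E_{\mathcal B}$ require that the output differ from $\mathcal B$, that at most $24L'$ edges touch $\mathcal B$, and that the edges inside $\mathcal B$ have total weight at most $q=CL'^{3/2}s_t^{-1/2}$. For large $C$, Markov's inequality gives this event conditional probability at least $1/3$. The event $\mathcal G$ does not depend on $\mathcal B$. Averaging therefore yields a fixed $\mathcal B$ with
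$$\mathbb P_{\rm ref}(\mathcal E_{\mathcal B}\cap\mathcal G)\ge0.3\,e^{-t/10}.$$

If $24L'>1/(256\gamma^2)$, then (18) gives $L=\tilde\Omega(\Psi^{(3)})$. Otherwise (17) applies and gives $\kappa\gamma^2L'^{3/2}s_t^{-1/2}\ge ct$, which is the same conclusion. $\blacksquare$

### E. Proof of Theorem 2

Appendix B uses only that the number of outliers is at least $s$ and less than $M/2$. With $s=1$, it therefore covers every non-null hypothesis. Under $\mathrm H_{\rm r}$, Step 2 flags some candidate with probability at most $Me^{-\tau}\le\delta$. Hence $L^*_{\rm un}=\tilde O(\Psi_1)$.

Conversely, a test for an unknown number of outliers also solves the problem with exactly one outlier. So $L^*_{\rm un}\ge L_1^*=\tilde\Omega(\Psi_1)$.

Finally, put $x=(t/\varepsilon^4)^{2/3}$, $y=t/\varepsilon^2$ and $z=\min\{M^{1/3},s/s_t^{1/3}\}\ge1$. Up to constant factors, $\Psi_1$ equals $M(x+y)$ and $\Psi_s$ equals $M(x/z+y)$. Their ratio is of order $\min\{z,1+x/y\}$. Since $x/y=(t\varepsilon^2)^{-1/3}$, this is (3). $\blacksquare$
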